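\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand\tr{\operatorname{tr}}
\newcommand\Cov{\operatorname{Cov}}
\newcommand\TV{\operatorname{TV}}
\newcommand\KL{\operatorname{KL}}
\newcommand\E{\mathbb{E}}
\newcommand\mR{\mathbb{R}}
\newcommand\cC{\mathcal{C}}
\newcommand\cI{\mathcal{I}}
\newcommand\uni{\mathrm{uni}}
\def\t{{\mathrm{\scriptscriptstyle T}}}

\title{The Minimax Value of the Response Graph in Row-Sparse Gaussian Multivariate Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When does a joint regression of $q$ responses beat $q$ separate regressions? We show that the marginal covariance of the responses can make it do so, with no smoothness or similarity assumption on the coefficients. The model is Gaussian, with $p$ well-conditioned predictors of which $s$ are active, $p\ge\max(n,s^2)$ and $s\log p\le cn$. For every known response covariance we determine the minimax risk up to constants, and the risk of the best series of univariate regressions up to a factor $\log p$. Their ratio can be of order $n/\log p$. We then let the covariance be unknown, with bounded variances and a precision matrix of bounded degree and norm. Suppose at most $r$ of its eigenvalues exceed $t$ and none exceeds $L$, where $s\le r\le n$, $1\le t\le L$ and $(nL)^6\le q\le e^{cn}$. If the degree and norm bounds are large enough constants, the minimax squared Frobenius risk is of order
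\[
s\Big\{t+\frac{L(r+\log p)}{n}+L\min\Big(1,\frac{t^2\log q}{n}\Big)\Big\},
\]
and a polynomial-time two-stage estimator attains it. Separate regressions have worst-case risk of order $sL$ at best. The same is true of all methods if sparsity of the response graph is replaced by a known isotropic noise covariance.
\end{abstract}

\noindent{\bf Keywords:} Gaussian graphical model, Group Lasso, Ky Fan norm, Minimax risk, Multivariate regression.

\section{Introduction}

In imaging and genomics a single predictor may act weakly on a very large number of responses. The combined effect can be large although no single response detects it. Practitioners then smooth the coefficients over a graph of responses, in the belief that linked responses have related coefficients. This belief concerns the unknown coefficient matrix, and it is hard to check when the individual coefficients cannot be estimated.

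The existing guarantees rest on assumptions of that kind. With $s$ active predictors and noise variances of order one, the group Lasso has squared error of order $s(q+\log p)/n$ (Lounici et al., 2011). A rank constraint still leaves a term proportional to $q/n$ (Bunea et al., 2012). Faster rates are known when few responses are affected (Ma et al., 2020), when coefficients mostly agree across responses (Li and Li, 2026), or when the signal covariance satisfies regularity conditions (Brogat-Motte et al., 2022). Another line of work estimates the precision matrix of the noise (Rothman et al., 2010).

Yang, Xia and Yang (2020) proposed a different source of information, the marginal precision matrix of the responses, which Molstad and Rothman (2016) had used for inverse regression. They asked when a multivariate model is preferable to univariate ones, and argued that the response graph is more useful than the noise graph. As they note, their error bound is comparable to that of the Lasso, so it does not show that the graph helps.

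This paper determines how much the response graph can help, in the Gaussian model with well-conditioned predictors and few active rows. The starting point is that smoothness on this graph need not be assumed. It follows from the model, because the signal is part of the variance of the responses. Under the dimension conditions of Section 3 we prove three results.

First, for every known response covariance, the minimax risk is governed by the sum of its $n$ largest eigenvalues and by the largest one. A companion formula gives the risk of univariate regressions up to a factor $\log p$. Second, when the response variances are bounded and the precision matrix has bounded degree and norm, the graph can be learned from the same sample at an explicit extra cost. The condition number of the response covariance may be arbitrarily large, and the gain over univariate regressions can still be of order $n/\log(pq)$. Third, when $q$ is at least a fixed power of the other parameters, this cost is optimal over classes defined by the spectrum. With unknown edges the worst-case gain disappears once the bulk eigenvalues reach $\sqrt{n/\log q}$. With known edges the threshold moves to $n$, up to a factor $\log^2q$.

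Several ingredients are classical. The smoothness bound restates the fact that canonical correlations are at most one (Hotelling, 1936). Spectral truncation over an ellipsoid is standard (Pinsker, 1980; Donoho et al., 1990). For one predictor and known covariance, inverse regression relates our problem to the elliptically constrained regression of Pathak et al.\ (2024). Projection of the outputs is used by Brogat-Motte et al.\ (2022), who estimate the subspace from fitted values. Our first stage uses the estimator of Cai et al.\ (2011) or local inversion (Wiesel and Hero, 2012), and mixtures over weak edges appear in the lower bounds of Cai et al.\ (2016). To our knowledge the risk formulas, the two thresholds and the constructions that prove them are new.

Section 2 describes the method and Section 3 states the theorems. Section 4 gives examples and Section 5 concludes. The proofs are in the Supplementary Material at the end.

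\section{Methods}

We observe $2n$ independent copies of $(x,y)$, the rows of $(X,Y)$, where
\[
y=B^\t x+e,\qquad x\sim N_p(0,\Sigma),\qquad e\sim N_q(0,\Lambda),
\]
and $e$ is independent of $x$. The response covariance is $\Psi=\Lambda+B^\t\Sigma B\succ0$. The response graph is the support of $\Theta=\Psi^{-1}$. Let $\psi_1\ge\psi_2\ge\cdots$ be the eigenvalues of $\Psi$, with $\psi_i=0$ for $i>q$.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. For $V\succeq0$, the Ky Fan norm $\|V\|_{(k)}$ is the sum of the $k$ largest eigenvalues, or the trace if there are fewer than $k$.

\subsection{Smoothness implied by the model}

\begin{lemma}\label{lem1}
Suppose $\Sigma\succeq I/\kappa$ and $B$ has at most $s$ nonzero rows. Then each row $b$ of $B$ satisfies $b^\t\Theta b\le\kappa$, and $\|BQ\|_F^2\le\kappa\|Q^\t\Psi Q\|_{(s)}$ for every matrix $Q$ with $q$ rows.
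\end{lemma}

Indeed, $bb^\t\preceq B^\t B\preceq\kappa\Psi$, and $Q^\t B^\t BQ$ has rank at most $s$. The lemma concerns the quadratic form $\Theta$ itself. The Laplacian of Yang et al.\ (2020) has off-diagonal entries of the opposite sign, and we make no claim about their estimator.

\subsection{Regression on a subspace of responses}

Let $U$ be a $q\times m$ matrix with orthonormal columns, $m\le n$. Let $(X',Y')$ be the last $n$ observations, and put $S_U=U^\t Y'^\t Y'U/n$. Solve the group Lasso
\begin{equation}\label{gl}
\min_{A\in\mR^{p\times m}}\ \frac1{2n}\|Y'U-X'A\|_F^2+\lambda\sum_{j=1}^p\|A_{j\cdot}\|,
\qquad \lambda^2=C_1\,\frac{\tr S_U+\|S_U\|\log p}{n}.
\end{equation}
Let $\hat A$ be the projection of a solution on the ball $\|A\|_F^2\le2\kappa\tr S_U$, and set $\hat B=\hat AU^\t$. When $\Psi$ is known, $U$ consists of its $\min(n,q)$ leading eigenvectors.

\subsection{Computational algorithm}

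Now let $\Theta$ be unknown, with at most $d$ nonzero entries per row and $\|\Theta\|\le M$. Let $S$ be the uncentered sample covariance of the first $n$ response vectors. Put $\eta=C_2\sqrt{\log q/n}$ and $M_1=\sqrt d\,M$. Both $C_1$ and $C_2$ are sufficiently large constants.

\begin{center}\textbf{Two-stage Algorithm}\end{center}

Step 1: Estimate each column $k$ of $\Theta$ in one of two ways.
\begin{itemize}
\item[(a)] \emph{Unknown edges.} Minimize $\|\theta\|_1$ subject to $\|S\theta-e_k\|_\infty\le M_1\eta$, returning zero if this is infeasible. Set to zero all entries of size at most $2M_1^2\eta$.
\item[(b)] \emph{Known edges.} We are given a symmetric pattern containing the support of $\Theta$, with neighborhoods $N_k\ni k$ of size at most $d$. Use $(S_{N_kN_k})^{-1}e_k$ on $N_k$ and zero elsewhere.
\end{itemize}
Let $\hat\Theta$ be the average of the resulting matrix and its transpose.

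Step 2: Let $U$ contain eigenvectors for the $n$ smallest eigenvalues of $\hat\Theta$, and compute $\hat B$ as in Section 2.2.

\medskip
The algorithm runs in polynomial time and does not alternate between its stages. It needs neither $s$ nor the spectrum of $\Psi$. Step 1 does not use $X$, and \eqref{gl} has only $n$ response columns, however large $q$ is.

\section{Theoretical Result}

The constants $c,C$, and those implicit in $\asymp$, depend only on $\kappa$ and, where Condition 2 is used, on $d$ and $M$. Depending on the same quantities, $c_0$ is sufficiently small and $n$ is sufficiently large.

\begin{condition}
The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $B$ has at most $s\ge1$ nonzero rows. Moreover $p\ge\max(n,s^2)$ and $s\log p\le c_0n$.
\end{condition}

\begin{remark}
The active rows may be dense, and $\Lambda$ may be any positive semidefinite matrix. Both $\Sigma$ and $\Lambda$ are unknown.
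\end{remark}

For a set $\mathcal D$ of covariance matrices let
\[
R(\mathcal D)=\inf_{\hat B}\sup\E\|\hat B-B\|_F^2,
\]
where the supremum is over all models that satisfy Condition 1 and have $\Psi\in\mathcal D$. Write $R(\Psi)$ for $R(\{\Psi\})$. Define $R_\uni(\Psi)$ in the same way, but require column $k$ of $\hat B$ to use only $X$ and column $k$ of $Y$. These univariate rules may be tuned with full knowledge of $\Psi$.

\begin{theorem}\label{thm1}
Suppose Condition 1 holds. For every $q$ and every $\Psi\succ0$,
\begin{equation}\label{joint}
R(\Psi)\asymp\frac sn\Big(\|\Psi\|_{(n)}+\psi_1\log p\Big).
\end{equation}
Moreover $c\,\omega(\Psi)\le R_\uni(\Psi)\le C\,\omega(\Psi)\log p$, where
\[
\omega(\Psi)=\min_{\cI\subseteq\{1,\dots,q\}}\Big\{\frac sn\tr\Psi_{\cI\cI}+\|\Psi_{\cI^c\cI^c}\|_{(s)}\Big\}.
\]
\end{theorem}

\begin{remark}
Univariate regressions can choose which coordinates to estimate, while a joint regression can choose a subspace. The zero estimator has risk at most $\kappa s\psi_1$, so $R_\uni(\Psi)/R(\Psi)\le Cn/\log p$. Example 2 attains this order.
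\end{remark}

The next condition allows the graph to be learned.

\begin{condition}
For all $k$, $\Psi_{kk}\le1$. The matrix $\Theta$ has at most $d$ nonzero entries per row and $\|\Theta\|\le M$. Moreover $q>n$ and $\log q\le c_0n$.
\end{condition}

\begin{remark}
There is no irrepresentable condition and no minimum edge weight. The eigenvalue $\psi_1$ may be of order $q$.
\end{remark}

\begin{theorem}\label{thm2}
Suppose Conditions 1 and 2 hold. With Step 1(a),
\[
\E\|\hat B-B\|_F^2\le C\Big\{R(\Psi)+s\psi_1\min\Big(1,\frac{\psi_{n+1}^2\log q}{n}\Big)\Big\}.
\]
With Step 1(b),
\[
\E\|\hat B-B\|_F^2\le C\Big\{R(\Psi)+s\psi_1\min\Big(1,\frac{\psi_{n+1}\log^2q}{n}\Big)\Big\}.
\]
\end{theorem}

To show that the extra terms are necessary, fix $s\le r\le n$ and $1\le t\le L$. Let $\cC$ be the set of $\Psi$ that satisfy Condition 2 and have $\psi_1\le L$ and $\psi_{r+1}\le t$. For a pattern $\mathcal G$ as in Step 1(b), let $\cC_{\mathcal G}$ be the part of $\cC$ in which $\Theta$ is supported on $\mathcal G$. Put
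\[
\rho=t+\frac{L(r+\log p)}{n}.
\]

\begin{theorem}\label{thm3}
Suppose the dimension requirements of Conditions 1 and 2 hold, $q\ge(nL)^6$, and $d$ and $M$ exceed certain absolute constants.
\begin{itemize}
\item[(i)] (Known covariance.) $\sup_{\Psi\in\cC}R(\Psi)\asymp s\rho$.
\item[(ii)] (Known edges.)
\[
cs\Big\{\rho+L\min\Big(1,\frac tn\Big)\Big\}\le\sup_{\mathcal G}R(\cC_{\mathcal G})\le Cs\Big\{\rho+L\min\Big(1,\frac{t\log^2q}{n}\Big)\Big\}.
\]
\item[(iii)] (Unknown edges.)
\[
R(\cC)\asymp s\Big\{\rho+L\min\Big(1,\frac{t^2\log q}{n}\Big)\Big\}.
\]
\item[(iv)] (Univariate regressions.) $\sup_{\Psi\in\cC}R_\uni(\Psi)\asymp sL$.
\item[(v)] (Known noise covariance.) If the sparsity of $\Theta$ is dropped from $\cC$, and instead $\Lambda=I/2$ and $\Sigma=I$ are known, the minimax risk is of order $sL$.
\end{itemize}
The two-stage algorithm attains the upper bounds in (ii) and (iii).
\end{theorem}

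\begin{remark}
Under these assumptions, a joint model with an estimated graph improves the worst-case order of univariate regressions over $\cC$ if and only if
\[
t=o(L),\qquad r+\log p=o(n),\qquad t^2\log q=o(n).
\]
By (v), the spectral bounds alone give no improvement, even if the noise graph is empty and known. In this sense the response graph is more valuable than the noise graph, as Yang et al.\ (2020) suggested.
\end{remark}

\section{Examples}

We use the existence of bounded-degree expanders (see Hoory et al., 2006) in the following form. For every $N$ there is a weighted graph Laplacian $\Gamma_N$ on $N$ vertices, with degree and norm bounded by absolute constants, such that
\begin{equation}\label{gap}
f^\t\Gamma_Nf\ge\|f-\bar f\mathbf 1\|^2\quad\text{for all }f\in\mR^N,
\end{equation}
where $\bar f$ is the mean of $f$.

We also use a simple bound. Suppose $s=1$, the variances are bounded below, and the leading eigenvector of $\Psi$ is constant. Considering $|\cI|\ge q/2$ and $|\cI|<q/2$ separately gives $\omega(\Psi)\ge c\min(q/n,\psi_1)$.

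\begin{description}
\item[Example 1.] If $\Psi=I$, then $\omega(\Psi)=s\min(1,q/n)\le CR(\Psi)$. The gain from a joint model is at most of order $\log p$.

\item[Example 2.] Let $s=1$ and $\Theta=2(\Gamma_q+I/L)$, with $L\ge n$ and $nL\le q\le e^{c_0n}$. Then $R_\uni(\Psi)\asymp L$ and $R(\Psi)\asymp L\log p/n$. Without knowing the graph, the algorithm has risk at most $CL\log(pq)/n$. This holds for every one-row $B$ compatible with $\Psi$.

\item[Example 3.] Let $s=1$ and $n\le p\le n^{10}$. Let the responses lie on a three-dimensional torus with $q\asymp n^{3/2}$ vertices and Laplacian $\Gamma$. Take $\Theta$ proportional to $\Gamma+q^{-2/3}I$, with unit variances, so that $\psi_i\asymp(q/i)^{2/3}$. Then $R_\uni(\Psi)\ge cn^{1/2}$ and $R(\Psi)\asymp n^{1/3}$. With known edges and unknown weights, the algorithm has risk at most $Cn^{1/3}\log^2n$.
\end{description}

\section{Summary}

The rows of a regression matrix are automatically smooth with respect to the precision matrix of the responses. In the row-sparse Gaussian model this yields the minimax rate for every known response covariance. For large $q$ it also yields the minimax rate over the spectral classes of unknown bounded-degree graphs in Theorem \ref{thm3}.

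Two logarithmic gaps remain: $\log p$ for univariate regressions at a fixed $\Psi$, and $\log^2q$ for known edges. The lower bounds use dense rows, so they do not describe the smaller class in which $B$ has fewer than $n$ nonzero entries in total.

\appendix
\section{Supplementary Material}

\subsection{Standard tools}

For laws $P,P'$, vectors $f,f'$ and any estimator $\hat f$, integration against $\min(dP,dP')$ gives
\begin{equation}\label{two}
\E_P\|\hat f-f\|^2+\E_{P'}\|\hat f-f'\|^2\ge\tfrac12\|f-f'\|^2\{1-\TV(P,P')\}.
\end{equation}
If $P,P'$ are the laws of $2n$ independent draws from $N(0,V)$ and $N(0,V')$, then Pinsker's inequality and the formula for the symmetrized divergence give
\begin{equation}\label{kl}
\begin{split}
2\TV(P,P')^2\le\KL(P,P')&\le n\|V^{-1/2}(V-V')V'^{-1/2}\|_F^2\\
&=n\|V^{1/2}(V^{-1}-V'^{-1})V'^{1/2}\|_F^2 .
\end{split}
\end{equation}
We cite two further results.
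\begin{itemize}
\item (Raskutti et al., 2010.) If $X'$ has $n$ independent $N_p(0,\Sigma)$ rows, then with probability at least $1-Ce^{-cn}$, for all $v$,
\begin{equation}\label{re}
\frac{\|X'v\|}{\sqrt n}\ge\frac14\|\Sigma^{1/2}v\|-9\sqrt{\frac{\max_j\Sigma_{jj}\log p}{n}}\,\|v\|_1 .
\end{equation}
\item (Matrix Bernstein inequality; Tropp, 2012.) Let $Z$ be a centered random $q\times q$ matrix with $\|Z\|\le a$ and $\|\E ZZ^\t\|,\|\E Z^\t Z\|\le v$. With probability at least $1-1/q$, the mean of $n$ independent copies has norm at most $C(\sqrt{v\log q/n}+a\log q/n)$.
\end{itemize}

\subsection{The second stage}

\begin{lemma}\label{lem2}
Suppose Condition 1 holds. Fix $U$ as in Section 2.2, and put $\Psi_U=U^\t\Psi U$. Then
\[
\E\|\hat A-BU\|_F^2\le\frac{Cs}{n}\big(\tr\Psi_U+\|\Psi_U\|\log p\big).
\]
\end{lemma}

\begin{proof}
This is the usual group Lasso argument. The noise $E_U=Y'U-X'BU$ is independent of $X'$, and its rows have covariance at most $\Psi_U$. By chi-square bounds and Gaussian concentration, outside an event of probability $p^{-2}+Ce^{-cn}\le Cn^{-2}$ we have \eqref{re} and
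\begin{gather*}
\tr S_U\ge\tfrac12\tr\Psi_U,\qquad\|S_U\|\ge\tfrac12\|\Psi_U\|,\\
\max_j\frac{\|E_U^\t X'_{\cdot j}\|}{n}\le\sqrt{\frac{2\kappa}{n}}\Big(\sqrt{\tr\Psi_U}+\sqrt{6\|\Psi_U\|\log p}\Big)\le\frac\lambda2 .
\end{gather*}
Let $\Delta$ be the error of the solution of \eqref{gl}, and let $\mathcal S$ be the row support of $B$. Optimality gives
\[
\frac1n\|X'\Delta\|_F^2\le3\lambda\sum_{j\in\mathcal S}\|\Delta_{j\cdot}\|-\lambda\sum_{j\notin\mathcal S}\|\Delta_{j\cdot}\|.
\]
Together with Minkowski's inequality, this yields
\[
\Big(\sum_k\|\Delta_{\cdot k}\|_1^2\Big)^{1/2}\le\sum_j\|\Delta_{j\cdot}\|\le4\sqrt s\|\Delta\|_F .
\]
Applying \eqref{re} to each column and using $s\log p\le c_0n$, we get $\|X'\Delta\|_F^2/n\ge c\|\Delta\|_F^2$. Hence $\|\Delta\|_F^2\le Cs\lambda^2$. By Lemma \ref{lem1}, $\|BU\|_F^2\le\kappa\tr\Psi_U\le2\kappa\tr S_U$, so the projection does not increase the error. Since $m\le n$, we have $\E\|S_U\|\le C\|\Psi_U\|$, and $s\,\E\lambda^2$ has the required order.

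On the exceptional event the loss is at most $C(\tr S_U+\tr\Psi_U)$. Since $\E(\tr S_U)^2\le3(\tr\Psi_U)^2$, the Cauchy--Schwarz inequality bounds its contribution by $C\tr\Psi_U/n$.
\end{proof}

Put $Q=I-UU^\t$. Then $\|\hat B-B\|_F^2=\|\hat A-BU\|_F^2+\|BQ\|_F^2$ and $\tr\Psi_U\le\|\Psi\|_{(n)}$. So for every $U$ independent of $(X',Y')$, Lemmas \ref{lem1} and \ref{lem2} give
\begin{equation}\label{master}
\E\|\hat B-B\|_F^2\le\frac{Cs}{n}\big(\|\Psi\|_{(n)}+\psi_1\log p\big)+\kappa s\,\E\|Q\Psi Q\|.
\end{equation}

\subsection{Proof of Theorem \ref{thm1}}

\emph{Upper bounds.} For the leading eigenvectors, $\|Q\Psi Q\|=\psi_{n+1}\le\|\Psi\|_{(n)}/n$, so \eqref{master} gives the upper bound in \eqref{joint}. For univariate rules, apply Lemma \ref{lem2} with $U=e_k$ for each $k\in\cI$. Estimate the other columns by zero and use Lemma \ref{lem1}.

\medskip\noindent
\emph{A submodel.} Take $\Sigma=I$ and $B=K\Psi^{1/2}$, where $\|K\|\le1/2$ and $K$ has at most $s$ nonzero rows. Then $\Lambda=\Psi-B^\t B\succ0$. The vector $(x,\Psi^{-1/2}y)$ has covariance $\left(\begin{smallmatrix}I&K\\K^\t&I\end{smallmatrix}\right)\succeq I/2$. By \eqref{kl},
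\begin{equation}\label{klK}
2\TV(P_K,P_{K'})^2\le\KL(P_K,P_{K'})\le8n\|K-K'\|_F^2 .
\end{equation}
The same bound holds for the laws of $(X,Y_{\cdot k})$, with $K$ replaced by $Be_k/\sqrt{\Psi_{kk}}$, a vector of norm at most $1/2$. Let $v_1,v_2,\dots$ be orthonormal eigenvectors of $\Psi$ for $\psi_1,\psi_2,\dots$.

\medskip\noindent
\emph{The selection term.} Since $p\ge s^2$, the sparse Varshamov--Gilbert bound gives $\exp(cs\log p)$ vectors $u\in\{0,1\}^p$ with $s$ ones and mutual Hamming distances at least $s/2$. Take $K=auv_1^\t$ with $a^2=c'\log p/n$ and $c'$ small. The divergences are at most $16c's\log p$, and the squared distances between the matrices $B$ are at least $\psi_1a^2s/2$. Fano's inequality gives $R(\Psi)\ge cs\psi_1\log p/n$.

\medskip\noindent
\emph{A family of priors.} Let $\mathcal H=\{H:0\preceq H\preceq I/s,\ \tr H\le1\}$. Fix $H\in\mathcal H$ and put $G=\Psi^{1/2}H\Psi^{1/2}$. Let the first $s$ rows of $K$ be $ZH^{1/2}/32$, where $Z$ is an $s\times q$ standard Gaussian matrix with density $\phi$, and let the other rows vanish. Chevet's inequality gives
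\[
\E\|ZH^{1/2}\|\le\sqrt{s\|H\|}+\sqrt{\tr H}\le2 .
\]
So the event $\mathcal E=\{\|K\|\le1/2\}$ has probability at least $7/8$.

Fix $j\le s$ and a unit vector $v$ with $v^\t Gv>0$. Let $Z'$ be $Z$ with row $j$ shifted a distance $\tau\le1/2$ in the direction $H^{1/2}\Psi^{1/2}v$. This changes $(Bv)_j$ by $\tau\sqrt{v^\t Gv}/32$. The density $\min\{\phi(Z),\phi(Z')\}$ has total mass at least $3/4$, and so mass at least $1/2$ on $\{Z,Z'\in\mathcal E\}$. Suppose that on this set the data used to estimate $(Bv)_j$ have laws within total variation $1/2$. Integrating \eqref{two} then gives
\begin{equation}\label{shift}
\int_{\mathcal E}\E_Z\{(\hat Bv)_j-(Bv)_j\}^2\,\phi(Z)\,dZ\ge c\tau^2v^\t Gv .
\end{equation}

\medskip\noindent
\emph{The Ky Fan term.} Take $H=n^{-1}\sum_{i\le\min(n,q)}v_iv_i^\t$, which lies in $\mathcal H$ because $s\le n$. Take $\tau=1/2$. The shift changes $K$ by at most $1/(64\sqrt n)$ in Frobenius norm, so \eqref{klK} verifies the condition on total variation. Sum \eqref{shift} over $j\le s$ and $v=v_i$, $i\le\min(n,q)$. This gives $R(\Psi)\ge cs\|\Psi\|_{(n)}/n$.

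\medskip\noindent
\emph{Univariate rules.} Take any $H\in\mathcal H$, $v=e_k$ and $\tau^2=\frac14\min\{1,\Psi_{kk}/(nG_{kk})\}$. The shift changes $Be_k/\sqrt{\Psi_{kk}}$ by at most $1/(64\sqrt n)$, so \eqref{shift} applies again. Summing, and then using the minimax theorem for a bi-affine function, we obtain
\begin{align*}
R_\uni(\Psi)&\ge cs\max_{H\in\mathcal H}\sum_k\min(\Psi_{kk}/n,\,G_{kk})\\
&=cs\min_{z\in[0,1]^q}\max_{H\in\mathcal H}\sum_k\{z_k\Psi_{kk}/n+(1-z_k)G_{kk}\}.
\end{align*}
For a minimizing $z$, put $\cI=\{k:z_k\ge1/2\}$. Ky Fan's maximum principle gives $s\max_H\tr G_{\cI^c\cI^c}=\|\Psi_{\cI^c\cI^c}\|_{(s)}$. The last display is therefore at least $c\,\omega(\Psi)/2$. \qed

\subsection{Proof of Theorem \ref{thm2}}

In this proof put $t=\psi_{n+1}$ and $\Delta=\hat\Theta-\Theta$. By \eqref{master} it suffices to bound $\|Q\Psi Q\|$. This norm never exceeds $\psi_1$, and \eqref{joint} gives $st+s\psi_1/n\le CR(\Psi)$. We may therefore ignore events of probability $C/n$. In particular, by Bernstein's inequality and $\Psi_{kk}\le1$, we may assume $\|S-\Psi\|_\infty\le\eta$.

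\medskip\noindent
\emph{Unknown edges.} We first repeat the argument of Cai et al.\ (2011). Each column $\theta_k$ of $\Theta$ has $\|\theta_k\|_1\le M_1$, so it is feasible. The minimizer $\tilde\theta_k$ thus has $\|\tilde\theta_k\|_1\le M_1$ and $\|\Psi\tilde\theta_k-e_k\|_\infty\le2M_1\eta$. Multiplying by $\Theta$ gives $\|\tilde\theta_k-\theta_k\|_\infty\le2M_1^2\eta$. Thresholding removes all entries outside the true support, so
\[
\|\Delta\|\le\varepsilon:=4dM_1^2\eta .
\]

Suppose $\varepsilon t\le1/2$. By Weyl's inequality, $\hat\Theta$ is at least $1/(2t)$ on the range of $Q$. Let $V$ be its inverse on that range, extended by zero. Then $\|V\|\le2t$, $V\hat\Theta=Q$ and $V\hat\Theta V=V$. Hence
\[
Q\Psi^{1/2}=V\Theta^{1/2}+V\Delta\Psi^{1/2},\qquad\|V\Theta^{1/2}\|^2=\|V-V\Delta V\|\le4t .
\]
It follows that $\|Q\Psi Q\|\le8t+8t^2\varepsilon^2\psi_1$. If $\varepsilon t>1/2$, the bound $\psi_1$ suffices. This proves the first claim.

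\medskip\noindent
\emph{Known edges.} Let $\delta=C_3\log^2q/n$, with $C_3$ large, and $W=(\Theta+\delta I)^{-1/2}$. We show that
\begin{equation}\label{loewner}
\|W\Delta W\|\le1/2
\end{equation}
with probability at least $1-C/n$. Note that $\|W\|^2\le1/\delta$, and that $\|W^2\|_\infty\le1$ because $0\preceq W^2\preceq\Psi$.

For $l\in N_k$ put $\zeta_{lk}=\{(\Psi_{N_kN_k})^{-1}y_{N_k}\}_l$. Since $\|(\Psi_{N_kN_k})^{-1}\|\le M$, these linear forms have bounded coefficients and variances. The vector $(\Psi_{N_kN_k})^{-1}e_k$ is the restriction of $\theta_k$ to $N_k$, so $\zeta_{kk}=\xi_k$, where $\xi=\Theta y$. Define a random matrix $T$, supported on the pattern, by
\[
T_{lk}=\zeta_{lk}\xi_k-\E\zeta_{lk}\xi_k .
\]
Let $\bar T$ be its mean over the first $n$ observations. Expand each local inverse to first order. Before symmetrization, the error of Step 1(b) is $-\bar T$ plus a matrix supported on the pattern with entries at most $C\eta^2$. The latter has norm at most $C\eta^2$.

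The key fact is that distant entries of $T$ are uncorrelated, however strongly the responses are correlated. By the Gaussian fourth-moment formula,
\[
\E T_{lk}T_{l'k'}=\Cov(\zeta_{lk},\zeta_{l'k'})\,\Theta_{kk'}+\Cov(\zeta_{lk},\xi_{k'})\Cov(\xi_k,\zeta_{l'k'}).
\]
Since $\Cov(y,\xi)=I$, this is bounded and vanishes unless $k'\in N_k$. So $\E TW^2T^\t$ and $\E T^\t W^2T$ have bounded entries and at most $d^3$ nonzero entries per row. Their norms are at most $C$. Both matrix variances of $WTW$ are therefore at most $C/\delta$.

The event $\mathcal F=\{\max_{l,k}|\zeta_{lk}|\le C\sqrt{\log q}\}$ fails with probability at most $q^{-4}$. We may assume that it holds for all $n$ observations. By sparsity, $\|T1_{\mathcal F}\|\le C\log q$, and the Cauchy--Schwarz inequality gives $\|\E T1_{\mathcal F}\|\le Cq^{-2}$. Truncating and centering do not increase the matrix variances. The matrix Bernstein inequality now gives
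\[
\|W\Delta W\|\le C\Big(\sqrt{\frac{\log q}{n\delta}}+\frac{\log^2q}{n\delta}+\frac{\eta^2+q^{-2}}{\delta}\Big),
\]
which proves \eqref{loewner}.

By \eqref{loewner}, $\frac12(\Theta+\delta I)\preceq\hat\Theta+\delta I\preceq\frac32(\Theta+\delta I)$. So $\hat\Theta+\delta I$ is positive definite and is at least $1/(2t)$ on the range of $Q$. Thus $Q\preceq2t(\hat\Theta+\delta I)\preceq3t(\Theta+\delta I)$, and
\[
\|Q\Psi Q\|=\|\Psi^{1/2}Q\Psi^{1/2}\|\le3t+3t\delta\psi_1 .
\]
Together with the bound $\psi_1$, this proves the second claim. \qed

\subsection{Proof of Theorem \ref{thm3}}

On $\cC$ we have $\|\Psi\|_{(n)}\le rL+nt$ and $\psi_{n+1}\le t$. The upper bounds in (i)--(iii) follow from Theorems \ref{thm1} and \ref{thm2}. The zero estimator gives those in (iv) and (v).

For the lower bounds in (i)--(iv) we build precision matrices of absolutely bounded degree and norm, with
\[
\Psi_{kk}\le16,\qquad\psi_1\le16L,\qquad\psi_{r+1}\le16t .
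\]
Dividing $y$ by $4$ puts them in $\cC$ and changes risks by a constant factor. Unused responses are independent standard normal variables.

\medskip\noindent
\emph{Step 1: parts (i), (iv) and (v).} For $1\le\ell\le N$, the covariance $(\Gamma_N+I/\ell)^{-1}$ has eigenvalue $\ell$ on constant vectors. Its other eigenvalues are at most $1$, and its variances lie in $[c,2]$.

For (i), take $r$ such blocks with $(\ell,N)=(L,\lceil L\rceil)$ and $n$ blocks with $(\ell,N)=(t,\lceil t\rceil)$. Then $\psi_1=L$ and $\|\Psi\|_{(n)}\ge\max(rL,nt)$, and \eqref{joint} applies. This also gives the term $s\rho$ in (ii) and (iii).

For (iv), take $s$ blocks with $(\ell,N)=(L,\lceil nL\rceil)$. A block with at least half of its nodes in $\cI$ contributes at least $cL$ to the trace term of $\omega(\Psi)$. Any other block contributes an eigenvalue of at least $L/2$ to $\Psi_{\cI^c\cI^c}$. So $\omega(\Psi)\ge csL$.

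For (v), give $B$ exactly $s$ nonzero rows, with disjoint supports of size $N=\lceil nL\rceil$ and entries $\pm\frac14\sqrt{L/N}$. Then $\Psi=I/2+B^\t B$ satisfies all the constraints that remain. Changing one sign costs a divergence of $nL/(2N)\le1/2$. Averaging \eqref{two} over the signs and summing over the $sN$ entries gives $csL$.

\medskip\noindent
\emph{Step 2: the construction for (ii) and (iii).} We attach many small expanders to a large one by weak edges. Put
\[
h=\lfloor t\rfloor,\qquad N=\lfloor q/(2s)\rfloor,\qquad J=\lfloor N/(2h)\rfloor .
\]
Then $N\ge q/(3n)\ge4hL$ and $N/4\le Jh\le N/2$. There are $N$ source nodes and $J$ clusters of $h$ nodes. Let $\pi$ be an injection from the cluster nodes $(a,i)$ to the source nodes. Let $\sigma_{ai}\in\{-1,0,1\}$ and $0<\alpha\le1$. For $u=(f,g)$, with $f\in\mR^N$ and $g=(g_1,\dots,g_J)\in(\mR^h)^J$, define $\Theta$ by
\begin{equation}\label{form}
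u^\t\Theta u=f^\t\Gamma_Nf+\frac{\|f\|^2}{L}+\sum_ag_a^\t\Gamma_hg_a+\frac1h\sum_{a,i}\big(g_{ai}-\alpha\sigma_{ai}f_{\pi(a,i)}\big)^2 .
\end{equation}
Its degree and norm are bounded by absolute constants.

Suppose $u^\t\Theta u\le1$. Then $\|f\|^2\le L$, $\|f-\bar f\mathbf 1\|\le1$ and $\|g\|\le\sqrt h+\|f\|$. So $\|u\|\le3\sqrt L$, and $\|u\|\le3\sqrt h$ on the hyperplane $\bar f=0$. For a set $\cI$ of at most $h$ sources, $\|f_\cI\|\le1+\sqrt{hL/N}\le2$. Hence $|\bar g_a|\le(\sqrt h+2)/\sqrt h\le3$, and $|g_{ai}|\le4$ by \eqref{gap}. Now use the Courant--Fischer theorem and the identity $v^\t\Psi v=\sup\{(v^\t u)^2:u^\t\Theta u\le1\}$. For all $\sigma$ and $\pi$,
\begin{equation}\label{bounds}
\psi_1\le9L,\qquad\psi_2\le9h,\qquad\Psi_{kk}\le16,\qquad\|\Psi_{\cI\cI}\|\le4 .
\end{equation}

Let the signs be constant within clusters, $\sigma_{ai}=\sigma_a=\pm1$, and put
\[
b=\tfrac12\sqrt{L/N}\,(\mathbf 1,\alpha\sigma).
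\]
Every term of \eqref{form} except $\|f\|^2/L$ vanishes at $b$. Therefore
\[
\Theta b=\frac{(\mathbf 1,0)}{2\sqrt{LN}},\qquad b^\t\Theta b=\frac14 .
\]
Define a predictor as $(\Theta b)^\t y$ plus independent $N(0,3/4)$ noise. It has variance one and covariance $b$ with $y$. Its conditional law given $y$ does not depend on $(\sigma,\pi)$, so it adds no information about them.

Take $s$ independent copies of this system, each with its own $(\sigma,\pi)$, and add $p-s$ independent standard normal predictors. Then $\Sigma=I$ and $B$ has $s$ nonzero rows. Since $r\ge s$, \eqref{bounds} gives the required spectral bounds.

Give the signs $\sigma_a$ the uniform prior. Let $\pi$ be fixed, or random and independent of the signs; $b$ does not depend on it. Changing $\sigma_a$ changes $b$ only on cluster $a$, by squared norm $h\alpha^2L/N$. Suppose that each such change moves the law of $Y$, averaged over $\pi$, by at most $1/2$ in total variation. Then \eqref{two}, summed over clusters and copies, bounds the Bayes risk below by
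\begin{equation}\label{assouad}
\frac{sJh\alpha^2L}{8N}\ge\frac{s\alpha^2L}{32}.
\end{equation}
It remains to find how large $\alpha$ can be. By independence we may consider a single copy.

\medskip\noindent
\emph{Step 3: known edges.} Fix $\pi$, so that all models have the same pattern. Changing $\sigma_a$ changes $\Theta$ by $\pm(2\alpha/h)(E_1E_2^\t+E_2E_1^\t)$. Here the columns of $E_1$ and $E_2$ are the coordinate vectors of the nodes $\pi(a,i)$ and $(a,i)$, $i\le h$. If $\Psi,\Psi'$ are the two covariances, in either order, \eqref{bounds} gives
\[
\|\Psi^{1/2}E_1E_2^\t\Psi'^{1/2}\|_F^2\le\|E_1^\t\Psi E_1\|\,\tr(E_2^\t\Psi'E_2)\le64h .
\]
By \eqref{kl} the divergence is at most $Cn\alpha^2/h$. So $\alpha^2=c\min(1,h/n)$ is admissible, and \eqref{assouad} proves (ii).

\medskip\noindent
\emph{Step 4: unknown edges.} Let $\pi$ be a uniformly random injection. For a small absolute constant $c_1$, put
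\[
\alpha^2=c_1\min(1,h^2\log q/n),\qquad w=\alpha/h .
\]
Then $w^2\le c_1\min(1,\log q/n)$. We change the $h$ signs of a cluster one at a time. It suffices to show that each change moves the averaged law of $Y$ by at most $1/(2h)$, whatever the other signs are.

Fix the node $o=(a,i)$ whose sign changes, and condition on $\pi$ at all other cluster nodes. By convexity it is enough to bound the conditional total variation. The endpoint $k=\pi(o)$ is uniform on a set $F$ of at least $N/2$ sources. Let $P_0$ be the law with $\sigma_o=0$. It does not depend on $k$, and its covariance $\Psi^0$ satisfies \eqref{bounds}. Setting $\sigma_o=\epsilon\in\{\pm1\}$ adds to \eqref{form} the quadratic form
\begin{equation}\label{edge}
\alpha w\,u_k^2-2\epsilon w\,u_ku_o .
\end{equation}
Let $\ell_k^\epsilon$ be the likelihood ratio of the resulting $2n$ observations with respect to $P_0$. By the Cauchy--Schwarz inequality, the two mixtures over $k$ satisfy
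\begin{equation}\label{chi}
(2\TV)^2\le\E_0\Big\{\frac1{|F|}\sum_{k\in F}(\ell_k^+-\ell_k^-)\Big\}^2
=\frac1{|F|^2}\sum_{k,l\in F}\ \sum_{\epsilon,\epsilon'}\epsilon\epsilon'\,\E_0\ell_k^\epsilon\ell_l^{\epsilon'} .
\end{equation}

Let $V$ be the $3\times3$ covariance of $(y_o,y_k,y_l)$ under $P_0$; it is singular if $k=l$. Let $D$ and $D'$ be the $3\times3$ matrices of the form \eqref{edge}, on coordinates $(1,2)$ with sign $\epsilon$ and on coordinates $(1,3)$ with sign $\epsilon'$. Gaussian integration gives $\E_0\ell_k^\epsilon\ell_l^{\epsilon'}=\exp\{n\varphi_{\epsilon\epsilon'}(V)\}$, where
\[
\varphi_{\epsilon\epsilon'}(V)=\log\det(I+VD)+\log\det(I+VD')-\log\det\{I+V(D+D')\}.
\]
The entries of $D$ and $D'$ are at most $w$ in size. On the convex set $\|V\|_\infty\le16$, the power series of the logarithms converge and their linear terms cancel. So $|\varphi_{\epsilon\epsilon'}|\le Cw^2$ there, and its partial derivatives are at most $C$ in size.

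If $V$ is diagonal, conjugation by $\operatorname{diag}(1,\epsilon,\epsilon')$ shows that $\varphi_{\epsilon\epsilon'}(V)$ does not depend on the signs. The inner sum in \eqref{chi} then vanishes. Comparing $V$ with its diagonal by the mean value theorem, we bound the inner sum in general by
\[
Cne^{Cnw^2}\big(|\Psi^0_{ok}|+|\Psi^0_{ol}|+|\Psi^0_{kl}|\big).
\]
By \eqref{bounds}, each row of $\Psi^0$ has squared norm at most $144L$. The average of the last factor over $k,l\in F$ is therefore at most $C\sqrt{L/N}$. Choose $c_1$ so that $e^{Cnw^2}\le q^{1/12}$. Since $N\ge q/(3n)$ and $q\ge(nL)^6$,
\[
(2\TV)^2\le Cn^{3/2}L^{1/2}q^{-5/12}\le\frac{C}{nL^2}\le\frac1{h^2}.
\]
So this $\alpha$ is admissible, and \eqref{assouad} proves (iii). \qed

\section*{References}
\begin{list}{}{\setlength\leftmargin{1.5em}\setlength\itemindent{-1.5em}\setlength\itemsep{0pt}}
\small
\item Brogat-Motte, L., Rudi, A., Brouard, C., Rousu, J. and d'Alch\'e-Buc, F. (2022). Vector-valued least-squares regression under output regularity assumptions. arXiv:2211.08958.
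\item Bunea, F., She, Y. and Wegkamp, M. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. \emph{Ann. Statist.} 40.
\item Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106.
\item Cai, T., Liu, W. and Zhou, H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. \emph{Ann. Statist.} 44.
\item Donoho, D., Liu, R. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18.
\item Hoory, S., Linial, N. and Wigderson, A. (2006). Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43.
\item Hotelling, H. (1936). Relations between two sets of variates. \emph{Biometrika} 28.
\item Li, X. and Li, Z. (2026). Multitask regression with pairwise fusion. arXiv:2609.27280.
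\item Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. (2011). Oracle inequalities and optimal inference under group sparsity. \emph{Ann. Statist.} 39.
\item Ma, Z., Ma, Z. and Sun, T. (2020). Adaptive estimation in two-way sparse reduced-rank regression. \emph{Statist. Sinica} 30.
\item Molstad, A. and Rothman, A. (2016). Indirect multivariate response linear regression. \emph{Biometrika} 103.
\item Pathak, R., Wainwright, M. and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.} 52.
\item Pinsker, M. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16.
\item Raskutti, G., Wainwright, M. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.} 11.
\item Rothman, A., Levina, E. and Zhu, J. (2010). Sparse multivariate regression with covariance estimation. \emph{J. Comput. Graph. Statist.} 19.
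\item Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\item Wiesel, A. and Hero, A. (2012). Distributed covariance estimation in Gaussian graphical models. \emph{IEEE Trans. Signal Process.} 60.
\item Yang, Y., Xia, S. and Yang, H. (2020). Interaction pursuit biconvex optimization. arXiv:2003.10793.
\end{list}

\end{document}
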